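# A Short Proof that Privacy Noise and a Platform Signal Induce Information Sharing in Symmetric Cournot Oligopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can reward firms for their demand reports with a pooled forecast, and it can protect those reports by adding noise. Liu and Rahimian (2026) study this mechanism in a symmetric linear-Gaussian Cournot market, solved without sign constraints on quantities. Their main result is that, if the platform has an informative signal of its own, all sufficiently large noise levels make full sharing an equilibrium. We give a short, self-contained proof. In the limit of infinite noise, joining raises the covariance between a firm's output and its private signal, and the Cauchy–Schwarz inequality turns this into a gain in profit. The same argument shows that joining is strictly dominant for large noise, so the participation equilibrium is unique. We also give a short proof that noise cannot sustain sharing in a symmetric duopoly without a platform signal. Finally, an example shows that the positive result can fail when firms' signals differ in precision.

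## 1. Introduction

Competing suppliers often sell through a platform that could pool their knowledge of demand. A supplier that takes part obtains a better forecast, but its report also improves the forecasts of its rivals. Liu and Rahimian (2026), henceforth LR, propose to resolve this conflict with two instruments. Noise hides each report, and the platform's own signal keeps the forecast worth having. Their main result, Proposition 4.7, states that the two together sustain full sharing among $n$ symmetric firms.

LR argue by letting the noise grow until the forecast contains only the platform's signal. What must be shown is that a firm gains from receiving this signal. That is not automatic, because rivals know whether the firm has joined and adjust their quantities. LR's Appendix A.7 sets up Gaussian regressions and separate linear systems for sharing and for deviation. It then infers the sign of the limiting gain from the informativeness of the added signal, without comparing the two equilibria. This paper keeps LR's passage to the limit, removes the regressions, and proves the missing comparison.

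There are three results. First, we prove LR's main result from one formula. In the limit, each firm $j$ has an index $f_j\in(0,1)$, and the covariance between firm $i$'s output and its private signal is a fixed positive multiple of

$$
\frac{1+f_i}{1+f_i+\sum_{j\ne i}f_j}.
$$

Joining raises the firm's own index and raises nobody else's, so this covariance increases. Cauchy–Schwarz then shows that profit increases. The number of existing members plays no role. We therefore obtain strict dominance, whereas LR's proposition concerns only a firm whose rivals have all joined.

Second, we reprove the other half of LR's complementarity: without a platform signal, no noise levels sustain sharing in a symmetric duopoly. The proof does not compute the sharing equilibrium, and it allows the two noise levels to differ.

Third, we exhibit a duopoly with unequal signal precisions in which a firm loses by receiving the platform's signal. Informativeness alone therefore cannot justify the limiting step, and LR's extension to heterogeneous signals is false as stated.

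Section 2 discusses earlier work, Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. The whole proof of the main theorem is in Appendices A.1 and A.3.

## 2. Literature Review

Three lines of research bear on the argument: information exchange in oligopoly, Gaussian games with quadratic payoffs, and the value of information to a competitor.

First, Clarke (1983), Vives (1984) and Gal-Or (1985) explain why Cournot firms are reluctant to disclose demand information. Kirby (1988) studies exchanges open only to contributors. LR add privacy noise and a platform signal, and theirs is the closest work to ours. The model, the original statements and the idea of passing to infinite noise are due to them. Çelik et al. (2026) study participation in a different model, in which firms detect market shocks at random. We know of no argument for LR's main result other than their own.

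Second, the existence and uniqueness of linear solutions in such games goes back to Radner (1962) and Basar and Ho (1974); see Lambert et al. (2018) for a general treatment. Lemma 3.1 is a standard result of this kind, and its profit identity is also used by LR. We include its proof for completeness. Our limiting equilibrium discounts a signal when more rivals use it, a feature familiar from Myatt and Wallace (2015).

Third, Hauk and Hurkens (2001) show that Cournot firms acquire more information when acquisition is observable. A similar strategic effect underlies our covariance comparison. Einy et al. (2002) show that, under constant returns, a better informed firm earns at least as much as its rival. That compares two firms within one equilibrium, whereas participation requires comparing one firm across two equilibria. Comparisons across equilibria can go either way, as Einy et al. (2003) show for public information. Our contribution is to reduce the participation comparison to the monotonicity of a single covariance.

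## 3. Competition and Participation under Uncertain Demand

There are $n\ge2$ firms. Firm $i$ chooses a quantity $q_i$ and earns $q_i(a+\theta-Q)$, where $a>0$ and $Q=\sum_jq_j$. It observes $s_i=\theta+\varepsilon_i$, and the platform observes $s_p=\theta+\varepsilon_p$. A participating firm's report is perturbed to $s_i+v_i$. The variables $\theta,\varepsilon_i,\varepsilon_p,v_i$ are independent centered Gaussians, with respective variances $u,\tau,\tau_p>0$ and $m\ge0$.

Strategies are square-integrable and real-valued. Although LR write $q_i\ge0$ when describing the market, every equilibrium they use is affine in Gaussian signals. Their results thus concern the unconstrained game, and so do ours.

### 3.1. The Platform and the Decision to Join

The platform first announces $m$. Firms then decide whether to join, comparing ex ante expected profits. Finally, knowing the set $J$ of members, they choose quantities. An outsider observes only $s_i$. A member also receives $\mathbb E[\theta\mid s_p,(s_j+v_j)_{j\in J}]$. By Gaussian updating, this posterior mean is a positive multiple of

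$$
t_J=s_p+\frac{\tau_p}{\tau+m}\sum_{j\in J}(s_j+v_j), \tag{1}
$$

so we may take a member's information to be $(s_i,t_J)$.

Let $\Delta^k(m)$ be a firm's gain in expected equilibrium profit from joining when exactly $k$ other firms join. Full sharing is an equilibrium if and only if $\Delta^{n-1}(m)\ge0$.

### 3.2. Equilibrium in the Quantity Stage

Write

$$
q_i=\frac a{n+1}+y_i,\qquad R_i=\theta-y_i-\sum_{j=1}^n y_j .
$$

Then $R_i=a+\theta-Q-q_i$ is firm $i$'s realized marginal profit.

**Lemma 3.1 (Equilibrium and Profit).** *Suppose each firm $i$ observes a finite vector $S_i$ with nonsingular covariance matrix, and $(\theta,S_1,\dots,S_n)$ is centered and jointly Gaussian. Then the quantity game has a unique equilibrium. It is the unique profile in which each $y_i$ is linear in $S_i$ and*

$$
\mathbb E[R_iS_i]=0\qquad(i=1,\dots,n). \tag{2}
$$

*Firm $i$'s expected profit is $a^2/(n+1)^2+\mathbb E[y_i^2]$, and it depends continuously on the covariance matrix of $(\theta,S_1,\dots,S_n)$.*

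The proof is in Appendix A.1. By the lemma, an equilibrium can be verified by checking covariances, and a firm prefers the regime in which its output has the larger variance.

## 4. Privacy Noise and the Incentive to Share

### 4.1. Two Firms without a Platform Signal

Suppose first that the platform has no signal, so that members receive $\mathbb E[\theta\mid(s_j+v_j)_{j\in J}]$. Here we allow each $v_i$ its own variance $m_i$.

**Proposition 4.1 (Noise Alone Fails in Duopoly; LR, Proposition 4.1).** *Consider two symmetric firms and no platform signal. For all $m_1,m_2\in[0,\infty)$, at least one firm strictly gains by leaving when both have joined. Hence full sharing is not an equilibrium.*

The proof, in Appendix A.2, shows that sharing lowers total profit. Either firm can restore the no-sharing outcome by leaving, so one of them wants to leave.

### 4.2. Any Number of Firms with a Platform Signal

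An informative platform signal, however weak, reverses this conclusion for large noise.

**Theorem 4.2 (Noise and a Platform Signal Make Sharing Dominant).** *In the symmetric model of Section 3, let $n\ge2$ and $u,\tau,\tau_p\in(0,\infty)$. There is a finite $m^*>0$ such that*

$$
\Delta^k(m)>0\qquad\text{for all }m\ge m^*\text{ and }k=0,\dots,n-1 .
$$

*For these $m$, joining is strictly dominant in the participation game, and full sharing is its unique Nash equilibrium, pure or mixed.*

The proof is in Appendix A.3. The case $k=n-1$ gives LR's Proposition 4.7. The case $n=2$ gives their Proposition 4.3, including its uniqueness claim. Their hypothesis that sharing fails at $m=0$ is not needed. The theorem also shows that the condition assumed in their Proposition 5.3, that every $\Delta^k(m)$ is positive, can always be met.

The economic reason is as follows. With infinite noise, a new member reveals nothing. It responds more strongly to demand, and it makes the platform's signal less useful to the existing members. Its rivals therefore respond less to demand in total, which makes its own private signal more valuable.

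The assumption of equal signal precisions cannot simply be dropped. Appendix B gives a counterexample.

## 5. Conclusion

LR's main result follows from one covariance formula, the Cauchy–Schwarz inequality and continuity. The same proof makes full sharing the unique participation equilibrium for large noise. Like LR's argument, it does not identify the smallest sufficient noise level. It also leaves open which patterns of unequal precision allow full sharing.

## Appendix A. Proofs of Main Results

### A.1. Lemma 3.1: Equilibrium and profit

*Proof.* Profit is strictly concave in a firm's own quantity, so a profile is an equilibrium exactly when $\mathbb E[R_i\mid S_i]=0$ for all $i$. Suppose two equilibria differ by $(h_1,\dots,h_n)$, and put $H=\sum_ih_i$. Subtracting their first-order conditions gives $\mathbb E[(H+h_i)h_i]=0$. Summing over $i$ gives

$$
\mathbb E[H^2]+\sum_i\mathbb E[h_i^2]=0, \tag{3}
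$$

so the equilibria coincide almost surely.

For linear profiles, joint normality makes the first-order conditions equivalent to (2). This is a square linear system in the coefficients, and its entries are linear in the covariances. An element of its kernel gives linear $h_i$ with $\mathbb E[(H+h_i)S_i]=0$. These again satisfy (3), so each $h_i$ is zero, and its coefficients vanish because $\operatorname{Var}(S_i)$ is nonsingular. The system is therefore invertible, and its solution is continuous in the covariances.

Finally, the first-order condition says $\mathbb E[a+\theta-Q\mid S_i]=q_i$. Expected profit is thus $\mathbb E[q_i^2]=a^2/(n+1)^2+\mathbb E[y_i^2]$. ∎

### A.2. Proposition 4.1: Noise alone fails in duopoly

*Proof.* **At most one member.** Put $y_i^0=bs_i$ with $b=u/(3u+2\tau)$. The corresponding marginal profit $R_i^0=\theta-2bs_i-bs_j$, where $j\ne i$, is uncorrelated with $s_i$, $v_1$ and $v_2$. Its covariance with $s_j$ is $b\tau>0$.

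A lone member receives only its own noisy report, which we discard as redundant if $m_i=0$. By (2), $y^0$ is therefore the equilibrium when at most one firm joins. It is not the equilibrium when both join, since the forecast then puts positive weight on $s_j$.

**Two members.** Write the equilibrium as $y_i=y_i^0+h_i$, and put

$$
H=h_1+h_2,\qquad N=\mathbb E[h_1^2+h_2^2]>0,\qquad C=\mathbb E[(y_1^0+y_2^0)H].
$$

Both $R_i^0$ and $R_i=R_i^0-H-h_i$ are uncorrelated with $y_i^0$. Subtracting and summing over $i$ gives $\sum_i\mathbb E[y_i^0h_i]=-C$. Sharing therefore changes total expected profit by $N-2C$. Moreover, (2) gives

$$
0=\sum_i\mathbb E[R_ih_i]=\mathbb E[\theta H]-C+C-\mathbb E[H^2]-N,
$$

so $\mathbb E[\theta H]\ge N$.

Now $H$ is a linear combination of $s_1,s_2,v_1,v_2$. We have $\mathbb E[(y_1^0+y_2^0)s_i]=b(2u+\tau)$ and $\mathbb E[\theta s_i]=u$, while the corresponding covariances with $v_i$ vanish. Hence

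$$
C=\frac{2u+\tau}{3u+2\tau}\,\mathbb E[\theta H]>\frac N2 .
$$

Total profit strictly falls, so some firm earns strictly more by leaving. ∎

### A.3. Theorem 4.2: Noise and a platform signal make sharing dominant

*Proof.* **The limit game.** By (1), $\mathbb E[(t_J-s_p)^2]=O(1/m)$. The pairs $(s_i,t_J)$ and $(s_i,s_p)$ have nonsingular covariance matrices, since only their second entries involve $\varepsilon_p$. By Lemma 3.1, profits converge as $m\to\infty$ to those of the game in which members observe $(s_i,s_p)$ and outsiders observe $s_i$. There are finitely many $k$, so it suffices to show that joining is always strictly profitable in this limit game.

**Its equilibrium.** Given $J$, let $\gamma_i=1/((|J|+1)\tau_p)$ for members and $\gamma_i=0$ for outsiders. Define $f_i\in(0,1)$ and $c,z_i>0$ by

$$
\frac{f_i}{1-f_i}=u\Big(\frac1{2\tau}+\gamma_i\Big),\qquad c=\frac1{1+\sum_jf_j},\qquad z_i=uc(1-f_i).
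$$

We claim that the equilibrium is

$$
y_i=z_i\Big(\frac{s_i}{2\tau}+\gamma_is_p\Big).
$$

Expand in the independent variables $\theta,\varepsilon_1,\dots,\varepsilon_n,\varepsilon_p$. The coefficient of $\theta$ in $y_i$ is $cf_i$. Therefore, in $R_i$:

- the coefficient of $\theta$ is $1-c\sum_jf_j-cf_i=z_i/u$;
- the coefficient of $\varepsilon_i$ is $-z_i/\tau$;
- if $i\in J$, the coefficient of $\varepsilon_p$ is $-(|J|+1)z_i\gamma_i=-z_i/\tau_p$, because all members have the same $z_i$ and $\gamma_i$.

Thus $\mathbb E[R_is_i]=0$ for every firm and $\mathbb E[R_is_p]=0$ for every member. This is (2), so the claim holds. In particular,

$$
\mathbb E[y_is_i]=ucf_i+\frac{z_i}2=\frac u2\cdot\frac{1+f_i}{1+f_i+\sum_{j\ne i}f_j}>0. \tag{4}
$$

**The gain from joining.** Let an outsider $i$ join. Then $\gamma_i$ rises from zero, $\gamma_j$ falls for each existing member, and $\gamma_j$ stays zero for each other outsider. So $f_i$ strictly rises, while $\sum_{j\ne i}f_j$ stays positive and does not rise. Hence (4) strictly increases.

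Let $y_i$ and $y_i'$ be the firm's equilibrium strategies before and after joining. By Cauchy–Schwarz,

$$
\mathbb E[(y_i')^2]\;\ge\;\frac{(\mathbb E[y_i's_i])^2}{\mathbb E[s_i^2]}\;>\;\frac{(\mathbb E[y_is_i])^2}{\mathbb E[s_i^2]}\;=\;\mathbb E[y_i^2],
$$

where the equality holds because $y_i$ is a multiple of $s_i$. By Lemma 3.1, joining strictly raises profit. ∎

## Appendix B. A Counterexample with Heterogeneous Signals

Now give firm $i$ its own signal noise variance $\tau_i$ and privacy noise variance $m_i$. The proposition in LR's Appendix B.1 asserts that, if $\tau_p<\infty$ and sharing fails without noise, then all sufficiently large noise vectors sustain it. The following example contradicts that assertion.

**Proposition B.1 (The Platform Signal Can Hurt a Well-Informed Firm).** *Let $n=2$, $\tau_1=1$ and $u=\tau_2=\tau_p=16$. If firm 2 joins, firm 1 strictly prefers to stay out, both when $m_1=m_2=0$ and whenever $\min(m_1,m_2)$ is sufficiently large.*

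*Proof.* **Large noise.** Formula (1) holds with weight $\tau_p/(\tau_j+m_j)$ on report $j$. Profits therefore converge to those of the limit game as $\min(m_1,m_2)\to\infty$.

If both firms join in that game, the equilibrium is

$$
y_1=\tfrac25s_1-\tfrac1{30}s_p,\qquad y_2=\tfrac1{10}s_2+\tfrac7{60}s_p .
$$

Indeed, (2) holds because $20R_1=\theta-16\varepsilon_1-2\varepsilon_2-\varepsilon_p$ and $5R_2=\theta-2\varepsilon_1-\varepsilon_2-\varepsilon_p$. Here $\mathbb E[y_1^2]=524/225<7/3$.

If only firm 2 joins, the equilibrium is

$$
y_1=\tfrac{16}{43}s_1,\qquad y_2=\tfrac9{86}(s_2+s_p).
$$

Now (2) holds because $86R_1=4\theta-64\varepsilon_1-9\varepsilon_2-9\varepsilon_p$ and $43R_2=9\theta-16\varepsilon_1-9\varepsilon_2-9\varepsilon_p$. Here $\mathbb E[y_1^2]=4352/1849>7/3$. So firm 1 strictly prefers to stay out in the limit, and hence for all sufficiently large noise.

**No noise.** If both firms join, the equilibrium is $y_1=y_2=\frac13\mathbb E[\theta\mid s_1,s_2,s_p]$, so $\mathbb E[y_1^2]\le16/9$. If only firm 2 joins, its information is equivalent to $(s_2,s_p)$, and again $\mathbb E[y_1^2]=4352/1849$. This exceeds $16/9$. ∎
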